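# The Cost of Low Tensor Rank for Uniform Approximation by Two-Layer Kolmogorov–Arnold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low tensor-rank adaptation and Slim KANs restrict the Tucker rank of the parameter tensors of a Kolmogorov–Arnold network (KAN). We ask how far width and grid refinement can compensate for this restriction in a two-layer network with $n$ inputs. Suppose that the edge functions leaving each input span at most $k\le n$ dimensions. Say that the network has *budget* $S$ if its width and the amplitudes of its outer functions are at most $S$, and the normalized Lipschitz constants of those functions are at most $2^S$. We prove that uniform approximation of an explicit KAN of width $4k$, to within $1/4$, requires
$$\log S\ge (n/k)\,e^{-O(\sqrt{\log n})}.$$
The inner functions may be arbitrary continuous functions chosen for the target. Conversely, for $4\le k\le n$, every bounded Lipschitz function can be approximated with budget $e^{7n/k}$ times a polynomial factor. Thus the rank at which polynomial budgets become sufficient is $n^{1-o(1)}$. We also obtain a separation between two and three layers for Slim KANs under the same budget. The main tool is a measure on an arbitrary continuous curve that is locally spread out in many prescribed directions and at many prescribed scales at once.

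## I. Introduction

By the Kolmogorov–Arnold representation theorem [1], every continuous function on $[0,1]^n$ has the form
$$\Psi(\boldsymbol x)=\sum_{q=1}^{m}\Phi_q\Big(\sum_{p=1}^n\phi_{p,q}(x_p)\Big)\tag{1}$$
with $m=2n+1$ and continuous univariate functions $\Phi_q$ and $\phi_{p,q}$. KANs [2] make these functions trainable by expanding them in a basis, so that each layer is described by a third-order tensor.

Gao, Ng and Tan [3] proposed to give these tensors low Tucker rank. The restriction is placed either on a fine-tuning update (LoTRA) or on the layer itself (Slim KANs). They bound the resulting error by the discarded singular values of a target tensor. When those singular values are large, their bound leaves open whether a wider network, another basis or a finer grid could realize the same function at low rank. Representations of the form (1) are far from unique, so this is a real possibility.

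Earlier work does not settle the question. Sprecher [4] generates all inner functions from one, but he uses $2n+1$ translates of it, which need not span a small space. Sternfeld's lower bound [5] on the number of terms with fixed inner functions is linear in $n$. The obstruction of Vitushkin and Henkin [6] requires smooth inner functions. Ismailov [7] characterizes universality of KANs when their size is unrestricted. Ni et al. [8] prove exponential lower bounds on the number of spline coefficients, by a capacity argument over a whole Sobolev ball. The depth separations of Eldan and Shamir [9] and Daniely [10] concern networks whose first layer is linear before the activation. Zeng and Lee [11] give sufficient ranks for matrix adaptation.

This paper determines the cost of low rank up to a factor $n^{o(1)}$ in the exponent. Its contributions are as follows.

(i) We exhibit a KAN of width $4k$ that no two-layer KAN of input rank $k\le n$ can approximate uniformly unless its budget is at least $\exp(n^{1-o(1)}/k)$. The budget bounds the width, the outer amplitudes and the *logarithm* of the outer Lipschitz constants. For fixed $k$, the result therefore covers outer grids that are almost doubly exponentially fine. Only continuity is assumed of the inner functions.

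(ii) We give a nearly matching construction for all bounded Lipschitz targets when $4\le k\le n$.

(iii) We prove a spreading theorem for continuous curves in $\mathbb R^d$, with nearly optimal dependence on $d$. It replaces the differentiation arguments that are available for smooth inner functions.

(iv) We deduce limits on LoTRA and Slim KANs, and a depth separation for Slim KANs, all in terms of the same budget.

We do not prove a lower bound on the width alone when the outer functions are completely unrestricted.

## II. Background and Preliminaries

### A. Notation

We write $[n]=\{1,\dots,n\}$ and $\operatorname{osc}v=\max v-\min v$. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. The symbol $\preceq$ is the positive semidefinite order, and $\|z\|_Q^2=z^\top Qz$.

### B. Kolmogorov–Arnold Networks

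A two-layer KAN is a function (1) on $[0,1]^n$ with continuous edge functions and any width $m$. Its inner sums are $y_q(\boldsymbol x)=\sum_p\phi_{p,q}(x_p)$.

**Definition 1.** The network has *budget* $S\ge2$ if, for all $q$,
$$m\le S,\qquad \|\Phi_q\|_\infty\le S,\qquad \operatorname{Lip}(\Phi_q)\cdot\operatorname{osc}y_q\le 2^S .$$
The norm and the Lipschitz constant are taken on the range of $y_q$.

The last condition is very weak. By Markov's inequality, for $S\ge8$ it admits every polynomial of degree at most $2^{S/4}$ that is bounded by $S$ on that range. The budget does not charge for the complexity of the inner functions.

### C. Tucker Decomposition

**Definition 2.** The network has *input rank at most $k$* if, for each $p$, the functions $\phi_{p,1},\dots,\phi_{p,m}$ span at most $k$ dimensions modulo constants.

Suppose that $\phi_{p,q}=\sum_j a_{p,q,j}b_j$ for continuous basis functions $b_j$, and that
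$$(a_{p,q,j})=\mathcal G\times_1\boldsymbol U^{(1)}\times_2\boldsymbol U^{(2)}\times_3\boldsymbol U^{(3)},\qquad \mathcal G\in\mathbb R^{r_1\times r_2\times r_3}.$$
For fixed $p$, the matrix $(a_{p,q,j})_{q,j}$ equals $\boldsymbol U^{(2)}\boldsymbol G_p\boldsymbol U^{(3)\top}$ for some $r_2\times r_3$ matrix $\boldsymbol G_p$. The input rank is therefore at most $\min(r_2,r_3)$, whatever the basis and its size.

## III. Methods

### A. Motivation

Three features of the problem shape the proof. First, a network of budget $S$ can have exponentially many parameters in $S$, so counting does not help. Second, the inner functions need not be differentiable anywhere.

Third, there is no such lower bound in $L^2(d\boldsymbol x)$. Let $\psi$ be continuous and equal to $\lfloor Bt\rfloor$ outside a set of very small measure. The single sum $\sum_pB^{p-1}\psi(x_p)$ then identifies the grid cell of most points $\boldsymbol x$, and one outer function can tabulate the target. This is the digit-encoding mechanism discussed in [12].

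A proof must therefore find the places where the inner functions change, and it must do so for all neurons and all resolutions at once. We do this by building a product measure adapted to the network. Kahane [13] connected Kolmogorov's theorem with Fourier analysis on thin sets. We need a localized Fourier estimate in the opposite direction, valid for every curve.

### B. Spreading Measures

**Theorem 1.** *Let $d,M\ge2$. Let $v_1,\dots,v_M$ be continuous real functions on $[0,1]$ that span at most $d$ dimensions, with $\operatorname{osc}v_i\ge1$ for all $i$. There is a finitely supported probability measure $\nu$ on $[0,1]$ with the following property. For each $i$, there are random points $t,t'$, each with law $\nu$, such that $U=v_i(t)-v_i(t')$ satisfies*
$$\mathbb E\big[U^2\mathbf 1_{\{|U|\le1\}}\big]\ \ge\ \frac1d\exp\Big(-C\sqrt{\log\big(d\log(dM)\big)}\Big).$$

The proof is in Appendices A–C. The functions $v_i$ are linear forms on a curve in $\mathbb R^d$. Their sizes may differ by arbitrary factors, so the same measure works at arbitrarily separated scales.

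The factor $1/d$ is necessary. Take the coordinates of the polygonal path through $0,2e_1,2e_1+2e_2,\dots$. If $0<|U|\le1$ for coordinate $i$, then one of the two points lies in the interior of edge $i$. Some edge has interior of mass at most $1/d$.

## IV. Theoretical Analysis

### A. Limits on Expressiveness

Our target is
$$f_k(\boldsymbol x)=\sum_{a=1}^{4k}\cos\Big(\sum_{p=1}^n\cos(\pi a x_p)\Big).$$
It is itself a two-layer KAN of width $4k$, input rank $4k$ and budget $\max(4k,\log_2(2n))$.

**Theorem 2.** *Let $n\ge2$ and $1\le k\le n$. If a two-layer KAN $\Psi$ of input rank at most $k$ and budget $S$ satisfies $\|\Psi-f_k\|_\infty\le1/4$, then*
$$\log S\ \ge\ \frac nk\,e^{-C\sqrt{\log n}}.$$

The proof is in Appendix D. Theorem 1 gives cancellation of relative size about $1/k$ in at least half of the coordinates, at every relevant frequency. These gains multiply across coordinates. An outer function occupies only $O(S+n)$ relevant octaves of frequency, which is why its Lipschitz constant enters logarithmically.

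### B. A Nearly Matching Construction

**Theorem 3.** *Let $4\le k\le n$, $L\ge1$ and $0<\varepsilon\le1/2$. Let $f:[0,1]^n\to[-1,1]$ be $L$-Lipschitz in the maximum norm. There is a two-layer KAN $\Psi$ with $\|\Psi-f\|_\infty\le\varepsilon$ whose inner functions all lie in the span of $k$ continuous functions, and whose budget is at most*
$$C\,e^{7n/k}\,n^2\varepsilon^{-2}\log(nL/\varepsilon).$$

The proof is in Appendix E. Apply Theorem 3 to $f_k/(4k)$ with $L=4\pi kn$ and $\varepsilon=1/(16k)$. Together with Theorem 2, this gives the following.

**Corollary 1.** *For $4\le k\le n$, let $S_{n,k}$ be the infimum of the budgets of two-layer KANs of input rank at most $k$ that approximate $f_k$ uniformly within $1/4$. Then*
$$\frac nk\,e^{-C\sqrt{\log n}}\ \le\ \log S_{n,k}\ \le\ \frac{7n}{k}+C\log n .$$

These bounds locate the transition to polynomial budgets. Consider uniform accuracy $1/4$ for all functions that are bounded by $4n$ and have Lipschitz constant at most $16\pi n^3$. This class contains every $f_k$ with $k\le n$. For large $n$, input rank $\lceil n/\log n\rceil$ suffices with a polynomial budget, by Theorem 3. For a sufficiently large absolute constant $C'$, no input rank $k\le ne^{-C'\sqrt{\log n}}$ does, by Theorem 2.

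## V. Applications

### A. LoTRA and Slim KANs

Input rank is subadditive, so Section II-C and Theorem 2 give the following.

**Corollary 2.** *Let the first layer of a two-layer KAN be a pre-trained layer of input rank $k_0$ plus an update of Tucker rank $(r_1,r_2,r_3)$, in any continuous basis. Suppose that $1\le k:=k_0+\min(r_2,r_3)\le n$. If the adapted network approximates $f_k$ uniformly within $1/4$, then its budget satisfies $\log S\ge(n/k)e^{-C\sqrt{\log n}}$, even if its second layer is fully retrained.*

Slim KANs are the case $k_0=0$. Thus there are simple targets for which reducing the rank by a factor of four cannot be repaired cheaply by changing the width, the basis or the grid.

### B. Depth Separation for Slim KANs

The target factors as
$$z_{p,a}=\pi a x_p,\qquad y_a=\sum_p\cos z_{p,a},\qquad f_k=\sum_a\cos y_a .$$
Each of these three layers uses a single basis function.

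**Corollary 3.** *For $1\le k\le n$, the function $f_k$ is a three-layer KAN with widths $4kn$, $4k$, $1$ and with $r_3=1$ in every layer. Every two-layer KAN with $r_3\le k$ in its first layer that approximates it uniformly within $1/4$ has budget at least $\exp\big((n/k)e^{-C\sqrt{\log n}}\big)$.*

## VI. Conclusion

For uniform approximation by two-layer KANs, input rank $k$ has a worst-case cost of about $\exp(n/k)$, up to a factor $n^{o(1)}$ in the exponent. The cost is measured by width, outer amplitude and the logarithm of the outer Lipschitz constant. Irregular inner functions do not avoid it.

Two questions remain open. One is whether the factor $e^{-C\sqrt{\log n}}$ can be removed. The other is whether a comparable bound holds for the width alone, with no condition on the outer functions.

## Appendix: Technical Proofs

### A. An Increasing Chain of Ellipsoids

The first lemma organizes a weighted family of linear forms by scale. It can be viewed as a nested version of the John ellipsoid and of volumetric spanners [14].

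**Lemma 1.** *Let $\zeta_1,\dots,\zeta_M\in\mathbb R^d$, let $w$ be a probability vector on $[M]$, and let $\eta>0$. There are positive definite matrices $Q_1\preceq\dots\preceq Q_M$ such that $\zeta_i\zeta_i^\top\preceq Q_1$ for some $i$, and for every $L\in[M]$,*
$$\frac1{4dM}\sum_{l\le L}Q_l\ \preceq\ E_L:=\eta I+\sum_{i:\ \zeta_i\zeta_i^\top\preceq Q_L}w_i\zeta_i\zeta_i^\top .$$

*Proof.* Put $H=2M$ and $\epsilon=1/(4dM)$. Let $\pi=(\pi_i)_{i\in[M]}$ be a tuple of probability vectors on $\{0,\dots,H\}$. For $l\in[H]$, set
$$W_l=\eta\mathbf 1_{\{l=1\}}I+\sum_iw_i\pi_{il}\zeta_i\zeta_i^\top .$$
Consider the problem of maximizing
$$\sum_{l=1}^H\big(\epsilon\log\det P_l-\operatorname{tr}W_lP_l\big)\qquad\text{over }P_1\succeq\dots\succeq P_H\succ0 .$$
The objective is strictly concave. Since $W_1\succeq\eta I$, its superlevel sets lie in compact subsets of the domain, uniformly in $\pi$. Hence the maximizer exists, is unique and depends continuously on $\pi$.

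At the maximizer, put $Q_l=P_l^{-1}$ and $\lambda_i(l)=\zeta_i^\top P_l\zeta_i$, with $\lambda_i(0)=\infty$ and $\lambda_i(H+1)=0$. The sequence $\lambda_i$ is nonincreasing. For $l\in[H]$, the condition $\lambda_i(l)\le1$ is equivalent to $\zeta_i\zeta_i^\top\preceq Q_l$.

Associate with $\pi$ all tuples $\pi'$ for which each $\pi_i'$ is supported on $\{l:\lambda_i(l)\ge1\ge\lambda_i(l+1)\}$. This correspondence on a compact convex set has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $\pi$, which we now use.

Differentiating along the rescaling $P_l\mapsto sP_l$ gives
$$\tfrac12=\epsilon Hd=\sum_l\operatorname{tr}W_lP_l\ \ge\ \sum_iw_i(1-\pi_{i0}).$$
So $\pi_{i0}>0$ for some $i$, and $\lambda_i(1)\le1$ for that $i$.

Adding $szz^\top$ to each of $P_1,\dots,P_L$ is feasible for every $s\ge0$ and $z\in\mathbb R^d$. The derivative at $s=0$ is nonpositive, so
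$$\epsilon\sum_{l\le L}Q_l\ \preceq\ \sum_{l\le L}W_l\ \preceq\ \eta I+\sum_{i:\ \lambda_i(L+1)\le1}w_i\zeta_i\zeta_i^\top .$$
At most $M$ indices $L\in[H]$ satisfy $\lambda_i(L)>1\ge\lambda_i(L+1)$ for some $i$. For every other $L$, the right side equals $E_L$. Keep $M$ of these other indices and relabel them. Deleting indices only decreases the sums on the left. ∎

### B. A Random Point on a Curve

**Lemma 2.** *Let $d,h\ge2$ and $0\prec Q_1\preceq\dots\preceq Q_h$. Let $\gamma:[0,1]\to\mathbb R^d$ be continuous, with diameter at least $1$ in $\|\cdot\|_{Q_1}$. There is a finitely supported random $t\in[0,1]$ with the following property. Let $Z=\gamma(t)$, let $Y_l$ be $Z$ plus independent $\mathcal N(0,Q_l^{-1})$ noise, and let $\Gamma_l=\mathbb E\operatorname{Cov}(Z\mid Y_l)$. Then*
$$\sum_{l=1}^h\operatorname{tr}Q_l\Gamma_l\ \ge\ h\exp\Big(-C\sqrt{\log\big(d\log(dh)\big)}\Big).$$

We shrink an interval at random while a clock runs through the indices $l$. Most of the clock time will be spent on choices that the observations $Y_l$ cannot resolve. The proof uses a determinant potential familiar from linear bandits [15], an entropy argument of the kind used in correlation rounding [16], and Le Cam's two-point bound.

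*Proof.* Put
$$D=\lceil d\log_2^2(2dh)\rceil,\qquad T=\lceil\sqrt{\log D}\rceil+1,\qquad \alpha=3^{-T},$$
$$K=\lceil e^{C_0\sqrt{\log D}}\rceil,\qquad \Lambda=128KD .$$
Choose the absolute constant $C_0$ so large that
$$24\Lambda D\,(9/K)^T\le\tfrac14 .\tag{2}$$
This is possible because $K^{T-1}\ge D^{C_0}$.

Set $Q_i=0$ for $i\le0$. An *arc* is a closed subinterval of $[0,1]$. For $i\le l$, let $|J|_{i,l}$ be the diameter of $\gamma(J)$ in the seminorm $\|\cdot\|_{Q_l-Q_i}$.

At a given time $j\in[h]$, let $a(J)$ be the least $a\ge1$ such that $j+a=h+1$ or $|J|_{j,j+a}\ge1$. Passing to a subarc cannot decrease $a(J)$. Call $J$ *loaded* if $|J|_{j-\Lambda a(J),\,j}\ge1$.

**Step 1: The process.** Start with $I=[0,1]$ at time $j=1$. Each step replaces $I$ by a subarc $I'$ and advances the time by $a(I')$, which we call the *length* of the step. At time $h+1$, output the left endpoint $t$ of the current arc. The lengths of the steps sum to $h$.

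If no subarc of $I$ is loaded, put $I'=I$ and call the step *idle*.

Otherwise, take a loaded subarc for which $a$ has its largest possible value $a_0$. Shrink it to an arc $J_0$ with $|J_0|_{j-\Lambda a_0,j}=1$. The arc $J_0$ is still loaded, so $a(J_0)=a_0$ by maximality. A subarc of $J_0$ with a larger value of $a$ is not loaded. Therefore
$$|J|_{j-\Lambda a(J),\,j}\le1\qquad\text{for every arc }J\subset J_0 .\tag{3}$$

Choose a linear form $\ell$ such that $|\ell(z)|\le\|z\|_{Q_j-Q_{j-\Lambda a_0}}$ for all $z$, and such that $\ell\circ\gamma$ maps $J_0$ onto an interval of length $1$. Suppose that $J_r$ has been defined and has image of length $3^{-r}$. By continuity, it has two subarcs whose images are the lower and the upper third of that image. Let $J_{r+1}$ be the one with the larger value of $a$, and put $a_{r+1}=a(J_{r+1})$. There are two cases.

- If $a_{r+1}\le Ka_r$ for some $0\le r<T$, take the least such $r$. Choose $I'$ from the two subarcs of $J_r$ by a fair coin. Call this step a *split* of *weight* $a_r$. Its length lies between $a_r$ and $Ka_r$.
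- Otherwise $a_T>K^Ta_0$. Put $I'=J_0$ and call the step a *skip*.

All choices other than the coins are fixed in advance, so the process is a finite tree.

In every step $|I'|_{j-1,j}\le1$, either by (3) or because $I$ is not loaded. Also $|I'|_{l-1,l}<1$ for $j<l<j+a(I')$. Induction and summation over $l$ show that, at time $j$,
$$|I|_{0,l}^2\le h\quad(l<j),\qquad |J|_{0,l}^2\le h\quad\big(J\subset J_0,\ l<j+a(J)\big).\tag{4}$$

**Step 2: Idle steps.** The first step is not idle, because $|[0,1]|_{0,1}\ge1$. Suppose that an idle step of length $a$ starts at time $j$ and follows a step of length $b$. Then $|I|_{j-b,j}\ge1>|I|_{j-\Lambda a,j}$, so $a<b/\Lambda$. Hence the idle steps have total length at most $h/\Lambda$.

**Step 3: Skips.** Fix a run of the process and a power of two $A$. Consider the skips with $a_0\in[A,2A)$. If there are any, then $K^TA\le h$. Cover $[h]$ by at most $2h/(K^TA)$ blocks of $K^TA$ consecutive times.

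Fix a block in which some of these skips start, and let $l$ be the last starting time. For $i\le l$, put
$$F_i=Q_l-Q_i+Q_l/h .$$
For one of these skips, starting at time $j$, we have $j\le l<j+a_T$. Let $z$ be a chord of $\gamma(J_T)$ with $\ell(z)=\alpha$. The definition of $a_T$ and (4) give $\|z\|_{F_j}^2\le2$. The choice of $\ell$ gives $\|z\|^2_{F_{j-2\Lambda A}}\ge\|z\|_{F_j}^2+\alpha^2$. Since $F_{j-2\Lambda A}\succeq F_j$, it follows that
$$\det F_{j-2\Lambda A}\ \ge\ (1+\alpha^2/2)\det F_j .$$

The starting times are at least $A$ apart. Keeping every $2\Lambda$-th one therefore makes the intervals $(j-2\Lambda A,j]$ disjoint. The determinant of $F_i$ is nonincreasing in $i$, and it decreases by a factor of $(h+1)^d$ in total. Since $\log(1+\alpha^2/2)\ge\alpha^2/3$, the block contains at most $6\Lambda d\alpha^{-2}\log(h+1)$ of these skips.

Each has length less than $2A$. Sum over the blocks and over the at most $\log_2(2h)$ values of $A$. The skips have total length at most $24\Lambda D(9/K)^Th$, which is at most $h/4$ by (2).

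**Step 4: Exposed splits.** For $i\in[h]$, partition $\mathbb R^d$ into cubes of side $d^{-1/2}$ in $Q_i$-orthonormal coordinates. Let $X_i$ be the cube containing $Z$, and let $X_0$ be constant.

Consider a split at time $j$ with weight $a\in[A,2A)$, where $A$ is a power of two. Its *index* $i$ is the largest multiple of $\Lambda A$ that is less than $j$. Given the history before the split, the two outcomes of its coin determine two conditional laws of $X_i$. Call the split *exposed* if their total variation distance exceeds $1/2$, and *hidden* otherwise. A split of index $0$ is hidden.

Fix $A$ and $i\ge1$. Condition on the history up to the first state whose time exceeds $i$. By (4), $X_i$ then takes at most $(\sqrt{dh}+2)^d\le(2dh)^d$ values.

By Pinsker's inequality, the coin of an exposed split of index $i$ has conditional mutual information at least $1/8$ with $X_i$. By the chain rule, the expected number of such splits is at most $8d\log(2dh)$. Each has length at most $2KA$, and there are at most $h/(\Lambda A)$ positive indices for this $A$. Summing over $A$, the exposed splits have expected total length at most $16KDh/\Lambda=h/8$.

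By Steps 2–4, the hidden splits have expected total length at least $h/2$. Their expected total weight is therefore at least $h/(2K)$.

**Step 5: Hidden splits.** Consider a hidden split of $J_r$ at time $j$, with weight $a$ and index $i$. Couple the outputs $Z,Z'$ under its two outcomes so that they have the same value of $X_i$ with probability at least $1/2$. On this event, for $j\le l<j+a$,
$$\alpha^2\le\|Z-Z'\|_{Q_l}^2\le3 .$$
The lower bound holds because the values of $\ell$ differ by at least $3^{-r-1}\ge\alpha$. For the upper bound, write $Q_l=Q_i+(Q_j-Q_i)+(Q_l-Q_j)$. The first part contributes at most $1$ because of the common cube. The second does so by (3), since $i\ge j-\Lambda a$. The third does so by the definition of $a(J_r)$.

For two such points $z,z'$, let $p_z,p_{z'}$ be the densities of $Y_l$. Every estimator $\hat z$ satisfies
$$\tfrac12\,\mathbb E_z\|\hat z-z\|_{Q_l}^2+\tfrac12\,\mathbb E_{z'}\|\hat z-z'\|_{Q_l}^2\ \ge\ \tfrac14\|z-z'\|_{Q_l}^2\int\min(p_z,p_{z'})\ \ge\ c\alpha^2 .$$
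Apply this to $\hat z=\mathbb E[Z\mid Y_l]$, whose overall risk is $\operatorname{tr}Q_l\Gamma_l$. Conditionally on reaching the split, its risk is at least $c\alpha^2$.

For fixed $l$, at most one split in each run has $j\le l<j+a$. Summing over $l$ and over the hidden splits gives
$$\sum_l\operatorname{tr}Q_l\Gamma_l\ \ge\ c\alpha^2h/K .$$
The choices of $T$ and $K$ now give the lemma. ∎

### C. Proof for Theorem 1

Write $v_i=\zeta_i^\top\gamma$ for a continuous curve $\gamma$ in $\mathbb R^d$. For $t\sim\nu$ and an independent standard normal variable $N$, define
$$e_i(\nu)=\inf_g\mathbb E\big(v_i(t)-g(v_i(t)+N)\big)^2 .$$
This is the minimum mean-square error. It is an infimum of linear functions of $\nu$, hence concave (see also [17]). Let $\kappa$ be the exponential factor in Lemma 2 for $h=M$.

Fix a probability vector $w$ and a number $\eta>0$, and apply Lemma 1. Some $\zeta_i\zeta_i^\top\preceq Q_1$, so $\gamma$ has $Q_1$-diameter at least $\operatorname{osc}v_i\ge1$. Let $\nu$ and $\Gamma_l$ be given by Lemma 2, and put $\Gamma_{M+1}=0$.

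The observation $Y_l$ can be simulated by adding noise to $Y_{l+1}$, so $\Gamma_l\succeq\Gamma_{l+1}$. If $\zeta_i\zeta_i^\top\preceq Q_L$, then $\zeta_i^\top Y_L$ equals $v_i(t)$ plus Gaussian noise of variance at most $1$. In that case $e_i(\nu)\ge\zeta_i^\top\Gamma_L\zeta_i$. Summation by parts gives
$$\eta\operatorname{tr}\Gamma_1+\sum_iw_ie_i(\nu)\ \ge\ \sum_{L=1}^M\operatorname{tr}E_L(\Gamma_L-\Gamma_{L+1})\ \ge\ \frac1{4dM}\sum_{l=1}^M\operatorname{tr}Q_l\Gamma_l\ \ge\ \frac\kappa{4d}.$$
The trace of $\Gamma_1$ is at most the squared Euclidean diameter of $\gamma$. For small $\eta$ we thus obtain $\sum_iw_ie_i(\nu)\ge\kappa/(8d)$.

Consider the set of vectors that lie coordinatewise below $(e_i(\nu))_i$ for some finitely supported $\nu$. It is convex and downward closed. It contains the vector with all entries $\beta:=\kappa/(16d)$, since otherwise a separating hyperplane would give a probability vector $w$ contradicting the last bound. Thus one measure $\nu$ satisfies $e_i(\nu)\ge\beta$ for all $i$.

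Now apply this conclusion to the functions $\lambda v_i$, where $\lambda^2=32\log(46/\beta)$. Fix $i$ and put $Y=\lambda v_i(t)+N$. Let $t'$ be a conditionally independent copy of $t$ given $Y$. Then $t'\sim\nu$, and $N'=Y-\lambda v_i(t')$ is standard normal.

The variable $W=\lambda U=N'-N$ satisfies $\mathbb EW^2\ge2\beta$. The Cauchy–Schwarz inequality gives $\mathbb Ee^{W^2/16}\le\mathbb Ee^{N^2/4}=\sqrt2$. Hence
$$\mathbb E\big[W^2\mathbf 1_{\{|W|>\lambda\}}\big]\le32e^{-\lambda^2/32}\,\mathbb Ee^{W^2/16}\le\beta .$$
It follows that $\mathbb E[U^2\mathbf 1_{\{|U|\le1\}}]\ge\beta/\lambda^2$. Since $\lambda^2\le C\log(d\log(dM))$, this proves the theorem after enlarging $C$. ∎

### D. Proof for Theorem 2

Because $S\ge2$, we may assume that $n$ exceeds any fixed absolute constant. We may also assume $S\le2^n$.

Shift and rescale the inner functions so that each $y_q$ has range $[0,1]$ or is identically zero. Extend $\Phi_q$ to $\mathbb R$ by constants. Then $|\Phi_q|\le S$ and $\operatorname{Lip}\Phi_q\le2^S$.

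**Step 1: A missing phase.** Put $\theta_a(t)=\cos(\pi at)$ and $V_p=\operatorname{span}\{1,\phi_{p,1},\dots,\phi_{p,m}\}$. Let $\Pi_p$ be the orthogonal projection onto $V_p$ in $L^2[0,1]$.

The functions $\sqrt2\theta_a$ are orthonormal and orthogonal to constants. Hence $\sum_{a\le4k}\|\Pi_p\sqrt2\theta_a\|_2^2\le k$ for every $p$. By averaging, there is an index $a\le4k$ such that
$$P=\{p:\|\Pi_p\sqrt2\theta_a\|_2^2\le\tfrac12\}$$
has at least $n/2$ elements. Write $\theta=\theta_a$.

For $p\in P$, the $L^2$ distance from $\theta$ to $V_p$ is at least $1/2$. Every continuous $v$ lies within $(\operatorname{osc}v)/2$ of a constant. Therefore
$$\operatorname{osc}(u-\theta)\ge1\qquad(u\in V_p,\ p\in P).$$
For the same reason, $\theta_b+\theta$ has oscillation at least $1$ for every $b$, and so does $\theta_b-\theta$ for $b\ne a$.

**Step 2: The test measure.** Put $R=e^{S+n}$. Let $\Xi$ consist of the numbers $\pm R^{-1}(1+n^{-2})^j$ for $j=0,1,\dots$, up to the first of modulus at least $R$. For each $p\in P$, apply Theorem 1 to the functions
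$$-\theta,\qquad \theta_b+\theta\ \ (b\le4k),\qquad \theta_b-\theta\ \ (b\le4k,\ b\ne a),\qquad \xi\phi_{p,q}-\theta\ \ (\xi\in\Xi,\ q\le m).$$
They span at most $5k+1$ dimensions, and there are at most $e^{Cn}$ of them. We obtain a measure $\nu_p$ for which each of these functions has a coupling with
$$\mathbb E\big[U^2\mathbf 1_{\{|U|\le1\}}\big]\ \ge\ \beta:=k^{-1}e^{-C\sqrt{\log n}}.\tag{5}$$
In particular, each listed function $v$ satisfies
$$\Big|\int e^{\mathrm iv}\,d\nu_p\Big|\le\mathbb E|\cos(U/2)|\le1-c\beta .\tag{6}$$

For $p\notin P$, let $\nu_p$ be any point mass. Define the complex measure
$$d\mu=\prod_{p=1}^ne^{-\mathrm i\theta(x_p)}\,d\nu_p(x_p),$$
which has total variation $1$. Put $\delta=e^{-c_0\beta n}$ for a sufficiently small absolute constant $c_0\in(0,1)$, so that $\delta\ge e^{-n}$.

Expand each outer cosine in $f_k$ into two exponentials. One of the resulting terms integrates to $1/2$ against $\mu$. By (6), each of the others contributes at most $\delta/2$ in modulus. Thus
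$$\Big|\int f_k\,d\mu\Big|\ge\tfrac12-4k\delta .\tag{7}$$

**Step 3: Cancellation at each frequency.** Fix $q$. Let $\sigma_p$ be the image of $e^{-\mathrm i\theta}\nu_p$ under $\phi_{p,q}$. The image of $\mu$ under $y_q$ is $\sigma=\sigma_1*\dots*\sigma_n$.

Let $G_s$ be the centered Gaussian density of variance $s^2$. For a complex measure $\tau$ on $\mathbb R$, define
$$[\tau]_{\xi,s}=\big\|(e^{\mathrm i\xi y}\tau)*G_s\big\|_1=\big\|\tau*(e^{-\mathrm i\xi y}G_s)\big\|_1 .$$
This quantity is nonincreasing in $s$. If $\tau$ has total variation at most $1$, then it is at most $1$ and is $s$-Lipschitz in $\xi$.

Take $p\in P$, $\xi\in\Xi$ and $s=1/|\xi|$. Put $\phi=\phi_{p,q}$ and $v=\xi\phi-\theta$. The coupling in (5) gives
$$(e^{\mathrm i\xi y}\sigma_p)*G_s=\tfrac12\,\mathbb E\Big[e^{\mathrm iv(t)}G_s(\cdot-\phi(t))+e^{\mathrm iv(t')}G_s(\cdot-\phi(t'))\Big].$$
When $|U|\le1$, we have $|\phi(t)-\phi(t')|\le3s$. The minimum of the two Gaussian densities then has integral at least $c$. For $A,B\ge0$,
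$$|Ae^{\mathrm iU}+B|\le A+B-2\min(A,B)\big(1-|\cos(U/2)|\big).$$
Together with (5), this gives $[\sigma_p]_{\xi,1/|\xi|}\le1-c\beta$.

For any real $\xi$ with $R^{-1}\le|\xi|\le R$, choose $\xi'\in\Xi$ of the same sign with $|\xi|\le|\xi'|\le(1+n^{-2})|\xi|$. Monotonicity in $s$ and the Lipschitz bound yield
$$[\sigma_p]_{\xi,1/|\xi|}\le1-c\beta+n^{-2}\le1-c\beta/2 .$$
The last inequality holds because $k\le n$ and $n$ is large. The $n$-fold convolution of $G_s$ is $G_{s\sqrt n}$, so
$$[\sigma]_{\xi,\sqrt n/|\xi|}\le\prod_p[\sigma_p]_{\xi,1/|\xi|}\le\delta\qquad(R^{-1}\le|\xi|\le R).\tag{8}$$

**Step 4: Summing over frequencies.** Define
$$g(y)=\frac{\sin y}{c_n\pi y}\,e^{-y^2/(4n)},\qquad g_\xi(y)=\xi g(\xi y)\quad(\xi>0),$$
where $c_n=\operatorname{erf}(\sqrt n)\ge1/2$. The function $g$ is even and has integral $1$. The $L^1$ norms of $g$, $g'$ and $yg$ are at most $C\sqrt n$.

With $s=\sqrt{2n}/\xi$, direct differentiation gives
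$$\xi\,\partial_\xi g_\xi(y)=\frac{2\sqrt n}{c_n\sqrt\pi}\Big(\cos(\xi y)\,G_s(y)+\xi^{-1}\sin(\xi y)\,G_s'(y)\Big).$$
Put $r=\sqrt n/\xi$. Then $G_s=G_r*G_r$, $G_s'=G_r*G_r'$ and $\|G_r'\|_1\le\xi$. Applying (8) at $\pm\xi$ gives
$$\|\sigma*\xi\,\partial_\xi g_\xi\|_1\le C\sqrt n\,\delta\qquad(R^{-1}\le\xi\le R).$$

The measure $\sigma$ is supported in $[0,1]$, and $|\sigma(\mathbb R)|\le\delta$ by (6). Hence
$$\|\sigma*g_{1/R}\|_1\le\delta\|g\|_1+R^{-1}\|g'\|_1\le C\sqrt n\,\delta .$$
Integrating against $d\xi/\xi$ from $R^{-1}$ to $R$ shows that $\|\sigma*g_R\|_1\le C\sqrt n\,(S+n)\delta$. Also,
$$\|\Phi_q-\Phi_q*g_R\|_\infty\le C\sqrt n\,2^S/R\le C\sqrt n\,\delta .$$
Combining these two bounds gives
$$\Big|\int\Phi_q(y_q)\,d\mu\Big|\le C\sqrt n\,S(S+n)\,\delta .\tag{9}$$

**Step 5: Conclusion.** Sum (9) over the $m\le S$ neurons. With (7) and $\|\Psi-f_k\|_\infty\le1/4$, this gives $1/4\le Cn^2S^3\delta$. Since $S\ge2$,
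$$c_0\beta n\le3\log S+2\log n+C\le C\log n\cdot\log S .$$
The factor $C\log n/c_0$ can be absorbed into $e^{C\sqrt{\log n}}$, which proves the theorem. ∎

### E. Proof for Theorem 3

We use staggered plateaus, as in Kolmogorov's construction [1], followed by Maurey's sampling method [18]. Put
$$r=\lfloor k/2\rfloor,\qquad \rho=(1-1/r)^n,\qquad B=\lceil4Lr/\varepsilon\rceil,\qquad N=\lceil2n/(\rho\varepsilon)\rceil .$$
Since $r\ge2$ and $r\ge2k/5$, we have $\rho^{-2}\le16^{n/r}\le e^{7n/k}$.

**Step 1: The basis.** Let $u(s)$ equal $0$ for $s\le-1/4$ and $1$ for $s\ge1/4$. Let $h(s)$ equal $1$ for $|s|\le1/4$ and $0$ for $|s|\ge3/4$. Interpolate both functions linearly in between. For each residue $b$ modulo $r$, define
$$\psi_b(t)=\sum_{j\equiv b}u(Bt-j),\qquad \chi_b(t)=1-\sum_{j\equiv b}h(Bt-j),\qquad \omega_b=\arccos\chi_b ,$$
where $j$ ranges over $\{0,\dots,B\}$.

On $[0,1]$ we have $\sum_b\chi_b=r-1$. If $\chi_b(t)>0$, then $\psi_b(t)$ is an integer in $\{0,\dots,B+1\}$. Every level set of $\psi_b$ is an interval of length at most $r/B$. The inner functions will be linear combinations of the $2r\le k$ functions $\psi_b$ and $\omega_b$.

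**Step 2: A random neuron.** For a vector of residues $\boldsymbol b$, put
$$Y_{\boldsymbol b}(\boldsymbol x)=\sum_p(B+2)^{p-1}\psi_{b_p}(x_p).$$
Prescribing integer values for all the $\psi_{b_p}(x_p)$ determines a box with sides at most $r/B$. Distinct nonempty boxes give distinct integer values of $Y_{\boldsymbol b}$.

At each such integer, let $F_{\boldsymbol b}$ equal the value of $f$ at a point of the corresponding box. Set $F_{\boldsymbol b}=0$ at all other integers and interpolate linearly. Then $|F_{\boldsymbol b}|\le1$ and $\operatorname{Lip}F_{\boldsymbol b}\le2$.

Choose the residues $b_p$ and signs $s_p=\pm1$ independently and uniformly. Define
$$y=Y_{\boldsymbol b}(\boldsymbol x)+\frac1{2\pi N}\sum_ps_p\omega_{b_p}(x_p),\qquad X(\boldsymbol x)=\rho^{-1}F_{\boldsymbol b}(y)\cos(2\pi Ny).$$
Replacing $F_{\boldsymbol b}(y)$ by $F_{\boldsymbol b}(Y_{\boldsymbol b})$ changes $X$ by at most $n/(2N\rho)\le\varepsilon/4$. After this replacement, the average over the signs is
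$$\rho^{-1}F_{\boldsymbol b}(Y_{\boldsymbol b})\cos(2\pi NY_{\boldsymbol b})\prod_p\chi_{b_p}(x_p).$$
Whenever the product is nonzero, the cosine equals $1$ and $|F_{\boldsymbol b}(Y_{\boldsymbol b})-f(\boldsymbol x)|\le Lr/B\le\varepsilon/4$. The product has mean $\rho$ over $\boldsymbol b$. Hence $\|\mathbb EX-f\|_\infty\le\varepsilon/2$.

**Step 3: Sampling.** Let $\Psi$ be the average of $m$ independent copies of $X$. Each copy is bounded by $1/\rho$. Each is also $1/2$-Hölder in the maximum norm, with a common constant $H\ge1$ that satisfies $\log H\le Cn\log(nL/\varepsilon)$.

Take a net in the cube of mesh $(\varepsilon/(8H))^2$. The logarithm of its cardinality is at most $Cn^2\log(nL/\varepsilon)$. By Hoeffding's inequality, at each net point the event $|\Psi-\mathbb EX|>\varepsilon/4$ has probability at most $2e^{-m\rho^2\varepsilon^2/32}$. For
$$m=\big\lceil C\rho^{-2}\varepsilon^{-2}n^2\log(nL/\varepsilon)\big\rceil,$$
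some sample avoids all these events. The Hölder bound then gives $\|\Psi-\mathbb EX\|_\infty\le\varepsilon/2$, so $\|\Psi-f\|_\infty\le\varepsilon$.

The outer amplitudes are at most $1/\rho\le m$. The products $\operatorname{Lip}(\Phi_q)\operatorname{osc}y_q$ are at most $e^{Cn\log(nL/\varepsilon)}$, which is at most $2^m$ when the constant defining $m$ is large enough. Thus $\Psi$ has budget $m$. ∎
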